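\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[numbers, sort&compress]{natbib}
\usepackage{hyperref}

\title{\textbf{Anticipation under Stochastic Dynamics: A Sharp Optimality Guarantee for Long-Horizon Tasks}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\state}{\mathcal{S}}
\newcommand{\action}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\maketitle

\begin{abstract}
Reinforcement Learning with Anticipation (RLA) solves a long task by repeatedly choosing a waypoint at which the triangle inequality for travel times is nearly tight. It is known to be globally optimal in deterministic environments. We extend this guarantee to finite communicating environments with stochastic dynamics. With waypoints about $K$ steps away, the converged agent has expected cost at most $1/(1-\eta)$ times the optimum on every task, provided that $\eta=\sigma(\sqrt{\ln N}+3)/\sqrt K<1$. Here $\sigma^2$ bounds the mean squared travel time between two outcomes of one action, and $N$ bounds the number of nearby states. The deterministic guarantee is the case $\sigma=0$. The existence of good waypoints and the agent's arrival at the goal, which the earlier stochastic analysis assumed, are both proved. We also show that the bound is asymptotically optimal, including its leading constant, among all agents that act optimally toward nearby subgoal states, however they select subgoals and however often they replan.
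\end{abstract}

\section{Introduction}

An agent facing a distant goal can simplify its problem by aiming at a nearby state first. If every action has a predictable outcome, nothing is lost by doing so. A shortest route exists, any state on it is a valid waypoint, and shortest routes between successive waypoints join into a shortest route overall. Many methods of hierarchical reinforcement learning rest on this observation \cite{kaelbling1993,jurgenson2020,zhang2022}.

Yu \cite{yu2025} turned it into a training principle called Reinforcement Learning with Anticipation (RLA). A high-level anticipation model minimizes the detour caused by its proposed waypoint, with penalties that keep the waypoint away from both ends of the task. The main theorem of that paper says that, in a finite deterministic environment, the converged agent follows shortest paths.

Random outcomes change the picture. An optimal agent now accepts whichever of many equally useful states it happens to reach. An agent with a waypoint insists on one of them, and spends time undoing deviations that were harmless. There may be no waypoint without a detour, even when all values are known exactly. The stochastic bound in \cite{yu2025} leaves this cost undetermined, because it assumes that detours are small, that execution drifts little, and that the goal is reached after a given number of subgoals.

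This paper determines the worst-case cost. The main idea is that a state which is typically reached by chance can also be reached on purpose, at an extra cost controlled by its entropy. Over $K$ steps this extra cost is about $\sigma\sqrt{K\ln N}$, where $\sigma$ measures how far apart the outcomes of an action lie and $N$ counts nearby states. Good waypoints therefore exist, and minimizing the RLA loss gives a relative excess cost of about $\sigma\sqrt{\ln N/K}$, whatever the length of the task. We then construct environments in which every choice of nearby waypoints incurs the same excess, to first order.

We describe the setting and the agent first. The analysis follows, and we close with related work and a conclusion.

\section{Preliminaries and Problem Setting}

\subsection{Goal-conditioned Markov decision processes}

A goal-conditioned Markov decision process (GMDP) has a finite state set $\state$, a finite action set $\action$, and a transition kernel $P(\cdot|s,a)$. A task is a pair of states $(s_0,g)$. Each step has reward $-1$, and the task ends on the first visit to $g$. All GMDPs in this paper are \emph{communicating}: any state can be reached from any other with positive probability under some policy.

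We write $X_t$ and $A_t$ for the state and action at time $t$, and $\F_t$ for the history $(X_0,A_0,\dots,X_t,A_t)$. We abbreviate $P_tf=\sum_xP(x|X_t,A_t)f(x)$ and $x_+=\max(x,0)$. Entropy $H$ and mutual information $I$ use natural logarithms.

\subsection{Objective and value functions}

Let $d(s,g)=-V^*(s,g)$ be the least expected number of steps from $s$ to $g$, over all policies. It is finite and vanishes for $s=g$. Concatenating policies shows that the \emph{detour}
\[
\Delta(s,z,g)=d(s,z)+d(z,g)-d(s,g)
\]
is nonnegative. The theory of stochastic shortest paths \cite{bertsekas1991} gives
\begin{equation}\label{eq:bellman}
d(s,g)\le 1+\sum_xP(x|s,a)\,d(x,g)\qquad\text{for all }s,a,g.
\end{equation}
For $s\ne g$, equality holds for at least one action. We call such actions \emph{optimal for $g$}. A policy that uses only these actions attains $d(\cdot,g)$.

\subsection{The challenge of stochastic outcomes}

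We say that a GMDP has \emph{dispersion} at most $\sigma$ if
\begin{equation}\label{eq:sigma}
\sum_{x,y}P(x|s,a)P(y|s,a)\,d(x,y)^2\le\sigma^2\qquad\text{for all }s,a.
\end{equation}
Every communicating GMDP has finite dispersion, and one can take $\sigma=0$ exactly when the dynamics are deterministic. Only a second moment is bounded, so rare outcomes that are costly to repair are allowed.

Call $f:\state\to\mathbb R$ \emph{Lipschitz} if $f(x)-f(y)\le d(x,y)$ for all $x,y$. Each function $d(\cdot,z)$ is Lipschitz. For Lipschitz $f$ and independent $X,X'\sim P(\cdot|s,a)$, we have $\operatorname{Var}f(X)=\E[(f(X)-f(X'))_+^2]\le\sigma^2$. Under any policy, consider the martingale
\[
M_T(z)=\sum_{t<T}\bigl(d(X_{t+1},z)-P_td(\cdot,z)\bigr).
\]
Its increments are orthogonal. Hence, for a fixed $z$ and a stopping time $T\le K$,
\begin{equation}\label{eq:mart}
\E M_T(z)=0,\qquad \E|M_T(z)|\le\sigma\sqrt K.
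\end{equation}
Summing \eqref{eq:bellman} along a trajectory gives the pathwise inequality
\begin{equation}\label{eq:path}
T+d(X_T,z)-d(X_0,z)\ge M_T(z),
\end{equation}
with equality if all actions before time $T$ are optimal for $z$.

\section{Framework of Anticipation under Stochastic Dynamics}

We use the tabular form of RLA and point out where it departs from \cite{yu2025}.

\subsection{Anticipation model}

Fix an integer $K\ge1$, a margin $c>0$, and a weight $\lambda\ge1$. The RLA loss, with its progress margin set to $K$, is
\begin{equation}\label{eq:loss}
\ell(s,z,g)=\Delta(s,z,g)+\lambda\bigl(K-d(s,z)\bigr)_++\lambda\bigl(c-d(z,g)\bigr)_+.
\end{equation}
Let $\hat\ell$ be the same expression with the critic's estimate $\hat d$ in place of $d$. A goal that is already close leaves no room for a waypoint, so we add a radius $R$ within which the goal is passed on unchanged:
\begin{equation}\label{eq:phi}
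\phi(s,g)=g\quad\text{if }\hat d(s,g)\le R,\qquad
\phi(s,g)\in\arg\min_z\hat\ell(s,z,g)\quad\text{otherwise}.
\end{equation}
The \emph{unrestricted model} minimizes over all states, as in the analysis of \cite{yu2025}. The \emph{local model} minimizes over $\{z:\hat d(s,z)\le R\}$. We write $B(s)=\{z:d(s,z)<R\}$, and let $N$ be any upper bound on $\max_s|B(s)|$. The choice $N=|\state|$ is always valid.

\subsection{Inference procedure: acting in blocks}

Algorithm \ref{alg:rla} calls the anticipation model $J\ge1$ times and pursues the resulting subgoal for a block of $K$ steps. The block ends early if the subgoal is reached. Let $C_{\mathrm{RLA}}(s_0,g)$ be the time of the first visit to $g$, which is infinite if there is none.

\begin{algorithm}[H]
\caption{Execution of a task $(s_0,g)$}
\label{alg:rla}
\begin{algorithmic}[1]
\State $s\gets s_0$.
\While{$s\ne g$}
    \State Set $z_0=g$, and $z_j=\phi(s,z_{j-1})$ for $j=1,\dots,J$.
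    \State Follow the low-level policy $\pi(\cdot,z_J)$ until $z_J$ is reached or $K$ steps have passed.
    \State Let $s$ be the current state.
\EndWhile
\end{algorithmic}
\end{algorithm}

\subsection{Training procedure: updating all goals}

Hindsight relabeling \cite{andrychowicz2017}, which is used in \cite{yu2025}, is biased under stochastic dynamics \cite{blier2021}. We replace it by Kaelbling's all-goals update \cite{kaelbling1993}. When $(s,a)$ is executed for the $n$th time and leads to $s'$, we set, for every $g\ne s$,
\[
Q(s,a,g)\gets\Bigl(1-\frac1n\Bigr)Q(s,a,g)+\frac1n\Bigl(-1+\max_{a'}Q(s',a',g)\Bigr),
\]
keeping $Q(g,\cdot,g)=0$. The estimate is $\hat d(s,g)=-\max_aQ(s,a,g)$, and $\pi$ is greedy with respect to $Q$.

\section{Theoretical Analysis}

We first prove the main guarantee for the tabular agent. We then allow errors in the learned components, and finally prove a matching lower bound.

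\subsection{Idealized stochastic setting}

\begin{assumption}[Idealized Conditions]\label{ass:ideal}
The environment and the training process satisfy the following:
\begin{enumerate}
\item \textbf{Environment:} The GMDP is finite and communicating, with dispersion at most $\sigma$.
\item \textbf{Exploration:} Almost surely, each state-action pair is executed infinitely often during training.
\end{enumerate}
\end{assumption}

\begin{theorem}[Global Near-Optimality of RLA]\label{thm:main}
Let Assumption \ref{ass:ideal} hold, and put
\begin{equation}\label{eq:eta}
\eta=\frac{\sigma\bigl(\sqrt{\ln N}+\lambda+2\bigr)}{\sqrt K}.
\end{equation}
Suppose that $R>K+\max(c,\eta K)$ and $\eta<1$. Almost surely, after finitely many updates, every agent obtained by freezing the critic and using the local model satisfies
\[
\E\,C_{\mathrm{RLA}}(s_0,g)\le\frac{d(s_0,g)}{1-\eta}\qquad\text{for all }s_0,g\in\state.
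\]
For the unrestricted model, the same holds with denominator $1-J\eta$, provided that $J\eta<1$.
\end{theorem}

In a deterministic environment $\eta=0$, and both models follow shortest paths for every $K$ and $J$. This is the conclusion of \cite[Theorem 1]{yu2025}.

The proof uses five lemmas. The first reduces learning to exact minimization. The next three show that the minimum of the loss is small, and the last converts a small loss into a small cost.

\begin{lemma}[Convergence of the Learned Components]\label{lem:conv}
Under Assumption \ref{ass:ideal}, almost surely, the following hold after finitely many updates for all $s,g$.
\begin{enumerate}
\item If $s\ne g$, the action $\pi(s,g)$ is optimal for $g$.
\item Either $\phi(s,g)=g$, or else $d(s,g)\ge R$ and $\ell(s,\phi(s,g),g)\le\min_{z\in B(s)}\ell(s,z,g)$.
\item For the local model, $d(s,\phi(s,g))\le R$.
\end{enumerate}
\end{lemma}

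\begin{proof}
We use the following result of Tsitsiklis \cite{tsitsiklis1994} and of Yu and Bertsekas \cite{yubertsekas2013}. Consider a finite stochastic shortest path problem in which some stationary policy reaches the goal almost surely from every state, and each stationary policy that fails to do so has infinite cost from some state. If the step sizes at each state-action pair have an infinite sum and a finite sum of squares, then Q-learning converges almost surely to $Q^*$.

These conditions hold for each goal, because the GMDP is communicating and every step costs one. Thus $Q\to Q^*$, $\hat d\to d$, and $\hat\ell\to\ell$. There are finitely many strict inequalities between values of $Q^*$, between values of $\ell$, and between a value of $d$ and $R$. Eventually the estimates satisfy all of them.

From then on, greedy actions are optimal. Moreover, $d(s,z)<R$ implies $\hat d(s,z)\le R$, which implies $d(s,z)\le R$. This gives the third claim. It also shows that the minimization in \eqref{eq:phi} occurs only when $d(s,g)\ge R$, and that it ranges over a set containing $B(s)$. A minimizer of $\hat\ell$ on this set also minimizes $\ell$ on it, which gives the second claim.
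\end{proof}

\begin{lemma}[One-Step Information Bound]\label{lem:info}
Let $X\sim\mu=P(\cdot|s,a)$, and let $Z$ be a finitely valued random variable, jointly distributed with $X$. Let $X'\sim\mu$ be independent of $(X,Z)$. If each $f_z$ is Lipschitz, then
\[
\E\bigl[f_Z(X')-f_Z(X)\bigr]\le\sigma\sqrt{I(X;Z)}.
\]
\end{lemma}

\begin{proof}
Let $\E_0$ average over independent $x,y\sim\mu$ and $z\sim\mathrm{law}(Z)$. Put
\[
r=\frac{\Pr(X=x\mid Z=z)}{\mu(x)},\qquad r'=\frac{\Pr(X=y\mid Z=z)}{\mu(y)}.
\]
Both ratios average to one over $z$ when $x,y$ are fixed, and $I(X;Z)=\E_0[r\ln r-r+1]$. By exchanging $x$ and $y$, the quantity to be bounded equals
\[
\E_0\bigl[r\,(f_z(y)-f_z(x))\bigr]=\tfrac12\E_0\bigl[(r-r')(f_z(y)-f_z(x))\bigr].
\]
The difference $f_z(y)-f_z(x)$ lies in $[-d(x,y),d(y,x)]$. The midpoint of this interval does not depend on $z$, so subtracting it leaves the expectation unchanged. The half-length $\bar d=(d(x,y)+d(y,x))/2$ satisfies $\E_0\bar d^{\,2}\le\sigma^2$. With $\kappa(r,r')=(r-r')^2/(r+r'+1)$, the Cauchy--Schwarz inequality now bounds the quantity by
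\begin{equation}\label{eq:cs}
\tfrac12\E_0\bigl[|r-r'|\,\bar d\,\bigr]
\le\tfrac12\sqrt{\E_0[(r+r'+1)\bar d^{\,2}]\;\E_0\kappa(r,r')}
\le\tfrac12\sqrt{3\sigma^2\,\E_0\kappa(r,r')}.
\end{equation}

Define $\Phi_r\in L^2(0,\infty)$ by $\Phi_r(t)=\sqrt2\,(r+\frac12)e^{-(r+1/2)t}$. Integration gives $\|\Phi_r-\Phi_{r'}\|^2=\kappa(r,r')$. Given $z$, the vectors $\Phi_r$ and $\Phi_{r'}$ are independent and identically distributed. Their mean squared distance is twice their variance, and so it is at most twice their mean squared distance from the fixed vector $\Phi_1$. Therefore
\[
\E_0\kappa(r,r')\le2\,\E_0\frac{(r-1)^2}{r+2}\le\frac43\,\E_0[r\ln r-r+1]=\frac43\,I(X;Z).
\]
The second inequality holds because $(2r+4)(r\ln r-r+1)-3(r-1)^2$ vanishes at $r=1$ together with its derivative, and has second derivative $4(\ln r+1/r-1)\ge0$. Substitution in \eqref{eq:cs} proves the claim.
\end{proof}

\begin{lemma}[Cost of Reaching a Visited State]\label{lem:visited}
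Run any policy for $K$ steps from $s$. Let $\theta\in\{0,\dots,K\}$ be any function of the trajectory, not necessarily a stopping time. Then
\[
\E\bigl[d(s,X_\theta)-\theta\bigr]\le\sigma\sqrt{K\,H(X_\theta)}.
\]
\end{lemma}

\begin{proof}
Put $Z=X_\theta$. For each state $z$, let $\tau_z$ be the time of the first visit to $z$, and let $f_{t,z}=\one\{t<\tau_z\}\,d(\cdot,z)$. This function is Lipschitz and is determined by $\F_t$. Since $\tau_Z\le\theta$, the pathwise inequality \eqref{eq:path} gives
\[
d(s,Z)-\theta\le-M_{\tau_Z}(Z)=\sum_{t<K}\bigl(P_tf_{t,Z}-f_{t,Z}(X_{t+1})\bigr).
\]
Apply Lemma \ref{lem:info} conditionally on $\F_t$, and then Jensen's inequality. The $t$th term has expectation at most $\sigma\sqrt{I_t}$, where
\[
I_t=I(X_{t+1};Z\mid\F_t)\le H(Z\mid\F_t)-H(Z\mid\F_{t+1}).
\]
Thus $\sum_{t<K}I_t\le H(Z)$, and Cauchy--Schwarz gives $\sum_{t<K}\sqrt{I_t}\le\sqrt{KH(Z)}$.
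\end{proof}

\begin{lemma}[Existence of Good Waypoints]\label{lem:waypoint}
Let $\ell_*=\sigma\sqrt K(\sqrt{\ln N}+\lambda+1)$, and suppose that $R>K+\max(c,\ell_*)$. Whenever $d(s,g)\ge R$, some $z\in B(s)$ satisfies $\ell(s,z,g)\le\ell_*$.
\end{lemma}

\begin{proof}
Run an optimal policy for $g$ for $K$ steps from $s$, continuing arbitrarily if $g$ is reached. Let $T$ be the smaller of $K$ and the first time outside $B(s)$. As $g\notin B(s)$, equality holds in \eqref{eq:path} for the target $g$. Writing $M=M_T(g)$ and $\Delta=\Delta(s,X_T,g)$, we obtain
\begin{equation}\label{eq:two}
d(X_T,g)=d(s,g)-T+M,\qquad d(s,X_T)=T+\Delta-M.
\end{equation}

We first bound $\E\Delta$. Let $\theta=T$ if $X_T\in B(s)$, and let $\theta=T-1$ otherwise. Then $X_\theta\in B(s)$, so $H(X_\theta)\le\ln N$. To account for a possible exit step, put $\zeta_t=\sum_xP(x|X_t,A_t)\,d(x,X_{t+1})$. By \eqref{eq:bellman}, $d(X_t,X_{t+1})\le1+\zeta_t$, and hence
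\[
d(s,X_T)-T\le d(s,X_\theta)-\theta+\max_{t<K}\zeta_t.
\]
Jensen's inequality and \eqref{eq:sigma} give $\E\zeta_t^2\le\sigma^2$, so $\E\max_{t<K}\zeta_t\le\sigma\sqrt K$. Lemma \ref{lem:visited} and $\E M=0$ now yield $\E\Delta\le\sigma\sqrt K(\sqrt{\ln N}+1)$. Together with \eqref{eq:mart}, this gives $\E[\Delta+\lambda|M|]\le\ell_*$.

Fix a trajectory of positive probability on which $\Delta+\lambda|M|\le\ell_*$, and let $z=X_T$. By \eqref{eq:two} and $\lambda\ge1$, we have $d(s,z)\le K+\ell_*<R$. So $z\in B(s)$, which forces $T=K$. Using \eqref{eq:two} again, with $d(s,g)\ge R>K+c$, we find
\[
K-d(s,z)\le M,\qquad c-d(z,g)\le-M.
\]
Therefore $\ell(s,z,g)\le\Delta+\lambda|M|\le\ell_*$.
\end{proof}

\begin{lemma}[From Loss to Total Cost]\label{lem:exec}
Let $\ell_0,\epsilon_\pi\ge0$. Suppose that, for all $s,g$, either $\phi(s,g)=g$ or $\ell(s,\phi(s,g),g)\le\ell_0$. Suppose also that, for all $s,z$, the policy $\pi(\cdot,z)$ reaches $z$ from $s$ in expected time at most $d(s,z)+\epsilon_\pi$ when it is not interrupted. If
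\[
\frac{J\ell_0+\epsilon_\pi+\sigma\sqrt K}{K}\le\beta<1,
\]
then $\E\,C_{\mathrm{RLA}}(s_0,g)\le(d(s_0,g)+\epsilon_\pi)/(1-\beta)$ for all $s_0,g$.
\end{lemma}

\begin{proof}
Consider a block that starts at $X_0=s\ne g$, has subgoal $z=z_J$, and lasts $T$ steps. We let it finish even if it passes through $g$, which can only increase the cost. Write $\Delta=\Delta(s,z,g)$.

Continuing from $X_T$ to $z$ would take expected time at least $d(X_T,z)$. Hence $\E[T+d(X_T,z)]\le d(s,z)+\epsilon_\pi$, and the triangle inequality gives
\[
\E[T+d(X_T,g)]\le d(s,g)+\Delta+\epsilon_\pi.
\]
For the potential $\Psi(x)=d(x,g)+\epsilon_\pi\one\{x\ne g\}$, this reads
\begin{equation}\label{eq:potential}
\Psi(s)-\E\Psi(X_T)\ge\E T-\bigl(\Delta+\epsilon_\pi\Pr(X_T\ne g)\bigr).
\end{equation}
We claim that the term in parentheses is at most $\beta\,\E T$.

If $z=g$, then $\Delta=0$, and $X_T\ne g$ implies $T=K$. So $\Pr(X_T\ne g)\le\E T/K$, and the claim follows.

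If $z\ne g$, put $u=(K-d(s,z))_+$. The triangle inequality gives $\Delta\le\sum_{j=1}^J\Delta(s,z_j,z_{j-1})$. A call of $\phi$ that leaves its target unchanged contributes zero to this sum. Every other call has loss at most $\ell_0$. The last such call returns $z$, so its loss includes the term $\lambda u\ge u$. Consequently $\Delta+u\le J\ell_0<K$, and in particular $z\ne s$.

When $T<K$ we have $X_T=z$, and \eqref{eq:path} gives $T\ge d(s,z)+M_T(z)$. In all cases, then, $T\ge K-u-|M_T(z)|$. By \eqref{eq:mart}, $\E T\ge K-u-\sigma\sqrt K$. It follows that
\[
\Delta+\epsilon_\pi\le\beta K-u-\sigma\sqrt K\le\beta\bigl(K-u-\sigma\sqrt K\bigr)\le\beta\,\E T,
\]
which proves the claim.

Each block therefore lowers $\Psi$ in expectation by at least $1-\beta$ times its expected length. Since $\Psi\ge0$, the first $n$ blocks have expected total length at most $\Psi(s_0)/(1-\beta)$, where blocks after termination count as zero. Let $n\to\infty$. Every block before termination takes at least one step, so the algorithm terminates almost surely, and the bound follows.
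\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We have $\ell_*+\sigma\sqrt K=\eta K$, so the condition of Lemma \ref{lem:waypoint} holds. By Lemmas \ref{lem:conv} and \ref{lem:waypoint}, the hypotheses of Lemma \ref{lem:exec} eventually hold with $\ell_0=\ell_*$ and $\epsilon_\pi=0$. For the unrestricted model, take $\beta=J\eta$. The local model always returns a state $z$ with $\hat d(s,z)\le R$, so further calls leave $z$ unchanged. It thus behaves as if $J=1$, and we take $\beta=\eta$.
\end{proof}

\subsection{Bounded error assumptions}

We now let $\hat d$, $\phi$, and $\pi$ come from any training method.

\begin{assumption}[Bounded Errors]\label{ass:error}
The GMDP is finite and communicating, with dispersion at most $\sigma$, and the following hold for all $s,g$:
\begin{enumerate}
\item \textbf{Value error:} $|\hat d(s,g)-d(s,g)|\le\epsilon_V$.
\item \textbf{Optimization error:} Either $\phi(s,g)=g$, or else $d(s,g)\ge R$ and
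\[
\hat\ell(s,\phi(s,g),g)\le\min_{z\in B(s)}\hat\ell(s,z,g)+\epsilon_{\mathrm{opt}}.
\]
\item \textbf{Policy error:} Without interruption, $\pi(\cdot,g)$ reaches $g$ from $s$ in expected time at most $d(s,g)+\epsilon_\pi$.
\end{enumerate}
\end{assumption}

Each error is measured against the best attainable value. All three can therefore be zero in any environment.

\begin{theorem}[Near-Optimality with Bounded Errors]\label{thm:error}
Let Assumption \ref{ass:error} hold, with $\eta$ as in \eqref{eq:eta} and $R>K+\max(c,\eta K)$. If
\[
\beta=J\eta+\frac{J\bigl(\epsilon_{\mathrm{opt}}+(6+4\lambda)\epsilon_V\bigr)+\epsilon_\pi}{K}<1,
\]
then $\E\,C_{\mathrm{RLA}}(s_0,g)\le(d(s_0,g)+\epsilon_\pi)/(1-\beta)$ for all $s_0,g$.
\end{theorem}

\begin{proof}
From \eqref{eq:loss}, $|\hat\ell-\ell|\le(3+2\lambda)\epsilon_V$. When $\phi(s,g)\ne g$, we compare $\phi(s,g)$ with the waypoint of Lemma \ref{lem:waypoint} and obtain
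\[
\ell(s,\phi(s,g),g)\le\ell_*+\epsilon_{\mathrm{opt}}+(6+4\lambda)\epsilon_V.
\]
Apply Lemma \ref{lem:exec} with $\ell_0$ equal to the right-hand side.
\end{proof}

\subsection{A matching lower bound}

Call an agent \emph{$R$-local} if, at each time $t$, it holds a subgoal $z\ne X_t$ and takes an action that is optimal for $z$. The subgoal must either satisfy $d(X_t,z)\le R$ or be retained from the previous step. The choice of subgoals is otherwise arbitrary. It may use the true model, the whole history, and randomization, and it may change at every step. By Lemma \ref{lem:conv}, converged RLA with the local model is $R$-local.

\begin{theorem}[Sharp Cost of Nearby Subgoals]\label{thm:sharp}
For every $\sigma>0$ and $\varepsilon\in(0,1)$ there is a constant $C_0$ such that the following hold whenever $R\ge2$ and $C_0\ln R\le\ln N\le R/C_0$.
\begin{enumerate}
\item Under Assumption \ref{ass:ideal}, in every GMDP with at most $N$ states, converged RLA with the local model, $\lambda=c=1$, and a suitable $K$ solves every task in expected time at most
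\[
\Bigl(1+(1+\varepsilon)\,\sigma\sqrt{\tfrac{\ln N}{R}}\Bigr)\,d(s_0,g).
\]
\item Some communicating GMDP with at most $N$ states and dispersion at most $\sigma$ has a task $s_0\ne g$ on which every $R$-local agent needs expected time at least
\[
\Bigl(1+(1-\varepsilon)\,\sigma\sqrt{\tfrac{\ln N}{R}}\Bigr)\,d(s_0,g).
\]
\end{enumerate}
\end{theorem}

The hard environment consists of rooms with several equally useful doors. A random sideways movement tends to bring the agent closer to some door, although it does not help on average with any particular door. A nearby subgoal always specifies which door to take, if any.

\paragraph{Construction.}
Fix integers $q\ge2$ and $\rho\ge1$, and a probability $p\in(0,1)$. For an integer $b$, put
\[
W=\lceil b^{2/3}\rceil,\qquad m=\lceil R/b\rceil,\qquad L=(3m+2)b,\qquad h=b+W+1.
\]
We take $b$ large enough that $\rho<W$ and $2W+1\le b$. A \emph{room} has states $(u,y)\in\{0,\dots,b\}\times\{-W,\dots,W\}^q$, and its \emph{entrance} is $(0,0)$. At each level $j\in\{0,\dots,L-1\}$ there is one room for each word in $\{1,\dots,q\}^{\min(j,m)}$. There is one further state, $g$. The start $s_0$ is the entrance of the room at level zero, and every action at $g$ leads to $s_0$. Within a room the actions are as follows.
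\begin{itemize}
\item A \emph{walk} either changes $u$ by $\pm1$ or adds a chosen vector of $\{-1,0,1\}^q$ to $y$. It is available if the result lies in the room.
\item \emph{Door $i$}, for $1\le i\le q$, is available when $u=b$ and $y_i=W$. From the room with word $w$ at level $j$, it leads to the entrance of the room at level $j+1$ named by the last $\min(j+1,m)$ letters of $wi$. At level $L-1$ it leads to $g$.
\item A \emph{glide} is available when $u<b$ and $\|y\|_\infty\le W-\rho$. With probability $1/(b+1)$ it fails, and the state is unchanged. Otherwise it leads to $(u+1,y+\rho\xi)$, where $\xi$ is uniform on $\{-1,1\}^q$ with probability $p$ and is zero with probability $1-p$.
\end{itemize}
An unavailable action leaves the state unchanged. The deterministic actions already make the GMDP communicating. Crossing a room from its entrance takes at least $b+1$ steps, and at least $h$ steps without glides.

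Only glides are random. Within a room, $d((u,y),(u',y'))\le|u-u'|+\|y-y'\|_\infty$. For two independent outcomes of a glide, the first term has second moment at most $2/(b+1)$. The second term is at most $\rho$ times the sum of two independent indicators, each with mean at most $p$. By Minkowski's inequality, the dispersion is at most
\begin{equation}\label{eq:disp}
\sqrt{2/(b+1)}+\rho\sqrt{2p(1+p)}.
\end{equation}

\begin{lemma}[Nearby Subgoals Exclude Glides]\label{lem:noglide}
Let $x$ lie at a level $j\le L-3(m+1)$, and let $d(x,z)\le R$. An agent that starts at $x$ and takes actions optimal for $z$ does not glide before reaching $z$.
\end{lemma}

\begin{proof}
Some path of positive probability leads from $x$ to $z$ in at most $R$ steps. It uses at most $m$ doors, since using $m+1$ doors requires crossing $m$ whole rooms. In particular it avoids $g$. Let $\Omega$ be the union of the rooms it visits. For $v\in\Omega$, let $D(v)$ be the length of a shortest route from $v$ to $z$ that stays in $\Omega$ and uses only walks and doors. Then
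\[
d(v,z)\le D(v)\le(m+1)(b+2W+1)\le2(m+1)b.
\]

The word of the room containing $z$ records every door on the path. Hence, after a door that leaves $\Omega$, the state $z$ can be reached only through $g$. Such a door ends at an entrance of level at most $j+m+1\le L-2(m+1)$, from which $g$ is more than $2(m+1)b$ steps away. So actions that are optimal for $z$ never leave $\Omega$.

In the room containing $z=(u_z,y_z)$, we have $D(u,y)=|u-u_z|+\|y-y_z\|_\infty$. In any other room of $\Omega$, $D(u,y)$ equals $(b-u)+(W-y_i)$ plus a constant, where $i$ is the door used by the path. Both expressions are convex in $y$, and fall by at most one when $u$ increases by one. Since $\E\xi=0$, a glide from $v$ with outcome $v'$ satisfies
\begin{equation}\label{eq:strict}
1+\E D(v')\ge D(v)+\frac1{b+1}.
\end{equation}
Every other action that stays in $\Omega$ satisfies $1+D(v')\ge D(v)$, by the definition of $D$. Summing these inequalities along an optimal policy for $z$ gives $d(v,z)\ge D(v)$. Thus $d(\cdot,z)=D$ on $\Omega$, and \eqref{eq:strict} shows that no glide in $\Omega$ is optimal for $z$.
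\end{proof}

\begin{lemma}[Glides Shorten the Full Task]\label{lem:gain}
Let $\gamma_q$ be the expected maximum of $q$ independent standard normal variables. Then $d(s_0,g)\le L(h+1-G_b)$, where $G_b$ depends only on $q,\rho,p,b$ and satisfies $G_b=(\gamma_q+o(1))\rho\sqrt{pb}$ as $b\to\infty$.
\end{lemma}

\begin{proof}
In each room, glide for as long as gliding is available, then walk to the nearest door and take it. Let $Y$ be the value of $y$ when gliding stops, and put $G_b=\E\max_iY_i$. Successful glides and forward walks take $b$ steps in total. Each successful glide is preceded by $1/b$ failures on average, so failures add at most one step in expectation. Sideways walks take $W-\max_iY_i$ steps, and the door takes one. The expected time per room is thus at most $h+1-G_b$.

Let $S_k=\rho(\xi_1+\dots+\xi_k)$, where the $\xi_i$ are independent copies of $\xi$. Its increments have mean zero and covariance $p\rho^2$ times the identity. The vector $Y$ has the law of $S_{\min(b,\nu)}$, where $\nu$ is the first $k$ with $\|S_k\|_\infty>W-\rho$. Kolmogorov's maximal inequality gives
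\[
\Pr(\nu\le b)\le\frac{qp\rho^2b}{(W-\rho)^2}\longrightarrow0.
\]
By the central limit theorem, $Y/(\rho\sqrt{pb})$ converges in distribution to a standard normal vector. Its mean squared Euclidean norm is at most $q$, by optional stopping. Its largest coordinate is therefore uniformly integrable, and the expectation of that coordinate tends to $\gamma_q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Below, $o(1)$ refers to $C_0\to\infty$, uniformly over the permitted $R$ and $N$. In this limit $\ln N\to\infty$ and $\ln N/R\to0$.

For the first claim, take $K=\lfloor R-2-\sigma\sqrt R(\sqrt{\ln N}+3)\rfloor$. Then $K=(1-o(1))R$ and $R>K+\max(1,\eta K)$. Also $\eta=(1+o(1))\sigma\sqrt{\ln N/R}$, which tends to zero. Theorem \ref{thm:main} gives the claim.

For the second claim, choose $\delta\in(0,1)$ with $(1-\delta)^3\ge1-\varepsilon$. Since $\gamma_q/\sqrt{2\ln q}\to1$ as $q\to\infty$ \cite[Appendix A]{cesabianchi2006}, we can fix $q$ with $\gamma_q\ge(1-\delta)\sqrt{2\ln q}$. Set
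\[
p=\frac{(1-\delta)^2\sigma^2}{2\rho^2},\qquad b=\Bigl\lceil\frac{R\ln q}{(1-\delta)\ln N}\Bigr\rceil,
\]
where $\rho$ is fixed and large enough that $p\le\delta$. Then $b\ge C_0\ln q\to\infty$, and $b\le R$ for large $C_0$.

By \eqref{eq:disp}, the dispersion is at most $(1-\delta)\sqrt{1+\delta}\,\sigma+o(1)$, which is eventually below $\sigma$. The number of states is at most $1+Lq^m(b+1)(2W+1)^q$. Here $L\le8R$, $2W+1\le b\le R$, and $m\ln q\le(1-\delta)\ln N+\ln q$. Hence, for large $C_0$,
\[
\ln|\state|\le(1-\delta)\ln N+O_q(\ln R)\le\ln N.
\]

Levels never decrease before $g$ is reached. Apply Lemma \ref{lem:noglide} at each state where an $R$-local agent adopts a subgoal. It shows that the agent crosses the first $L-3m-2$ levels without gliding. Since $h\le2b$, its cost is at least
\[
(L-3m-2)h=L(1-1/b)h\ge L(h-2).
\]
By Lemma \ref{lem:gain}, once $G_b\ge3$, the ratio of this cost to $d(s_0,g)$ is at least $(h-2)/(h+1-G_b)\ge1+(G_b-3)/h$. Finally, $h=(1+o(1))b$, so
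\[
\frac{G_b-3}{h}=(1+o(1))\,\gamma_q\,\rho\sqrt{\frac pb}
\ge(1-o(1))(1-\delta)^{5/2}\,\sigma\sqrt{\frac{\ln N}{R}}.
\]
For large $C_0$ this is at least $(1-\varepsilon)\sigma\sqrt{\ln N/R}$.
\end{proof}

\subsection{Discussion}

Theorem \ref{thm:sharp} says how far ahead subgoals must be placed. In its parameter range, a radius of $(1+o(1))\sigma^2\ln N/\alpha^2$ is necessary and sufficient to guarantee a relative excess cost of $\alpha$. It also shows that exact optimality with nearby subgoals can fail at every positive dispersion.

The quantities in Theorem \ref{thm:main} can be small in arbitrarily large environments. Consider a finite connected maze in $\mathbb Z^2$, in which the chosen compass move is replaced by a random one with probability $p\le1/4$. Aiming along a shortest route lowers the maze distance by at least $1/2$ per step on average, so $d$ lies between the maze distance and twice that distance. Two outcomes of a move differ with probability at most $2p$, and their maze distance is at most two. We may therefore take $\sigma^2=32p$ and $N=(2R+1)^2$. With $R=2K$, $\lambda=c=1$, and large $K$, the local model has cost ratio $1+O(\sqrt{p\ln K/K})$, for every size and layout of the maze.

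The results have limits. Theorem \ref{thm:main} gives no bound when $\eta\ge1$, and it gives no rate of learning. We do not know whether the factor $J$ is needed for the unrestricted model. The lower bound concerns single-state subgoals pursued by optimal actions. Some condition on the low level is unavoidable there, since otherwise subgoals could simply serve as codes for primitive actions.

\section{Related Work}

\subsection{Anticipation and hierarchical reinforcement learning}

The loss \eqref{eq:loss}, its recursive use, and the idea of telescoping detours are due to Yu \cite{yu2025}. For stochastic dynamics, Theorem 3 of that paper bounds the cost by $d(s_0,g)+n(\epsilon_\pi+3\epsilon_V+\epsilon_\psi+\epsilon_{\mathrm{drift}})$, assuming arrival after $n$ high-level steps. There $\epsilon_\psi$ bounds the estimated detour itself, which training need not be able to remove. Lemma \ref{lem:waypoint} bounds this irreducible part. Lemma \ref{lem:exec} proves arrival, and needs only a bound on uninterrupted travel time in place of the assumptions on segment cost and drift.

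The closest other result is that of Zhang et al.\ \cite{zhang2022}, who restrict subgoals to states reachable within $k$ steps. For discounted rewards bounded by $R_{\max}$, they bound the loss relative to the best unrestricted hierarchical policy by $\mu_kkR_{\max}/(2(1-\gamma)^2)$, where $\mu_k$ measures a mismatch between $k$-step transition laws. Their theorem gives no decay in $k$. They draw substitute subgoals from the $k$-step state distribution, as we do in Lemma \ref{lem:waypoint}. Our objective is different, and our bound compares with the best of all policies, decays at an explicit rate, and has a matching lower bound. Earlier, Lane and Kaelbling \cite{lane2002} gave conditions under which stochastic navigation between fixed locations can be treated as nearly deterministic.

\subsection{Learning with value function geometry}

The triangle inequality has been used for goal-conditioned learning since \cite{kaelbling1993}. Sub-goal trees \cite{jurgenson2020} and Transitive RL \cite{park2025} exploit its equality case under deterministic dynamics. Chowdhury et al.\ \cite{chowdhury2026} show that the transitive update values the luckiest route when the dynamics are stochastic, and combine it with temporal-difference targets. Myers et al.\ \cite{myers2025} extend planning invariance to stochastic settings by using distributions over waypoints. Our results quantify the cost of keeping a single state as the waypoint.

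\subsection{Information bounds and prediction with experts}

Bounding the bias of a data-dependent choice by mutual information is due to Russo and Zou \cite{russozou2016}. The comparison of two independent samples in Lemma \ref{lem:info} is related to the method of Steinke and Zakynthinou \cite{steinke2020}. The Hilbert space embedding used there is a standard one for triangular discrimination, and the final scalar inequality comes from a classical proof of Pinsker's inequality. Lemma \ref{lem:visited} combines the chain rule with Cauchy--Schwarz as in Russo and Van Roy \cite{russovanroy2016}. The Gaussian maximum in Lemma \ref{lem:gain} is the mechanism behind the classical lower bound for prediction with expert advice \cite{cesabianchi2006}, and our rooms are linked as in a de Bruijn graph.

\section{Conclusion}

We extended the global optimality theorem for RLA from deterministic to stochastic dynamics. Minimizing the anticipation loss over states within distance $R$ gives a relative excess cost of at most about $\sigma\sqrt{\ln N/R}$, uniformly over tasks, and the guarantee tolerates errors in each learned component. In the worst case, no other way of selecting nearby subgoal states improves the leading term. Finite-sample guarantees, and the corresponding sharp rate for subgoals that are sets of states, are natural next questions.

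\end{document}
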